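# Which Performance Curves Can Synthetic Minority Augmentation Produce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Lyu and Zhang (2026) gave sufficient conditions for synthetic minority data to improve the ranking learned by a misspecified classifier. They left necessary conditions and diagnostics open. We determine what can be said in general about the *augmentation curve*, which records population performance against the amount of perfectly generated data added.

For logistic regression with a bounded likelihood ratio and score densities at most $K$, one seminorm gives the answer. It combines Sobolev energy with quadratic variation. Up to an arbitrarily small tolerance, every AUROC curve has seminorm $O(K)$, and every function with seminorm at most $cK$ and values away from $0$ and $1$ is an AUROC curve. The constants do not depend on the dimension, the curvature of the risk, or the imbalance ratio $e^T$. A fixed grid therefore needs $\Theta(K^2T/\delta^2)$ synthetic sizes to contain a $\delta$-optimal one, while a bisection guided by the class-wise risks needs only the square root of this number.

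Without the regularity conditions, we find the attainable curves exactly, for a general class of convex losses and for four metrics. Exponential losses are the only ones in this class for which augmentation never changes the ranking.

## 1 Introduction

**Augmentation under Misspecification.** Adding synthetic minority examples changes the class weights in the training objective. Ma, Lyu and Zhang (2026), henceforth MLZ, showed that this leaves the population ranking intact in a well-specified model. For misspecified models, their Theorems 9 and 10 bound from below the gain at one chosen synthetic size. They point out that their conditions are only sufficient and involve the unknown likelihood ratio.

**The Augmentation Curve.** In practice, the synthetic size is selected by trying several values (Ma and Zhang, 2026). The relevant object is then the whole curve of performance against synthetic size. Any general theorem about the direction of the gain or the best size must hold for every curve that can occur. This leads to two questions:

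> *Which augmentation curves are possible under regularity conditions of the kind used by MLZ?*

and

> *Which property of the training loss allows the curve to move at all?*

We study both with infinite samples and a perfect generator. The estimation and synthetic errors of MLZ then vanish, and only their mechanism of improvement remains.

Earlier work mostly concerns single points of the curve. Agarwal (2014) bounds AUROC regret by surrogate regret at a fixed class weight. Owen (2007) and Glasserman and Li (2021) identify limits under infinite imbalance. Fithian and Hastie (2013) show that misspecified logistic slopes depend on the class ratio, and Sakho, Malherbe and Scornet (2026) study class weights for trees. For exponential losses with an intercept, the slope does not depend on the class weights. This known fact follows from the equivalence with ranking losses in Ertekin and Rudin (2011).

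Whole paths have mainly been studied for regularization parameters. They can be exponentially complex (Gärtner, Jaggi and Maria, 2012; Mairal and Yu, 2012), and Sharma (2026) studies the computational cost of tuning them. Certified grids based on strong or uniform convexity appear in Shibagaki et al. (2015) and Ndiaye et al. (2019). Chen et al. (2021) design risk curves indexed by model size. We know of no earlier characterization of the curves produced by class weights.

### 1.1 Our Contributions

First, we bound the movement of AUROC along the logistic regression path by the increase of an explicit function of the two class-wise risks. The total increase of this function is bounded independently of dimension, curvature and imbalance. This gives a necessary condition for a gain that uses the likelihood ratio only through an upper bound.

Second, we prove a converse. Up to constants and an arbitrarily small tolerance, every curve allowed by the bound occurs. No further general restriction, such as unimodality or near-optimality of full balancing, can be proved under these conditions.

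Third, we deduce the sharp order of the number of reversals of the curve and of the size of a fixed tuning grid. We also give a quadratically faster adaptive search.

Finally, we drop the regularity conditions and treat general losses. The only constraint on a continuous curve is then periodicity under a symmetry group of the loss.

**Organization.** Section 2 gives the setting. Section 3 treats logistic regression, Section 4 treats general losses, and Section 5 discusses limitations. All proofs are in the supplementary materials.

## 2 Notation and Problem Formulation

**Notation.** The majority and minority feature laws are $P_0$ and $P_1$, with expectations $E_0$ and $E_1$. We write $\sigma(x)=1/(1+e^{-x})$ and $x_\pm=\max(\pm x,0)$. The length of an interval $J$ is $|J|$.

**Learning Objectives.** A loss $\ell=(\ell_0,\ell_1)$ is *admissible* if both functions are positive, strictly convex and $C^1$ on $\mathbb R$, and $\ell_0(-\infty)=\ell_1(+\infty)=0$. The logistic loss is $\ell_0(x)=\log(1+e^x)$, $\ell_1(x)=\ell_0(-x)$. Put $R_y(s)=E_y\ell_y(s(X))$.

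Suppose $\tilde n$ draws from $P_1$ are added to $n_0$ majority and $n_1$ minority observations. The population objective is proportional to
$$R_0(s)+e^tR_1(s),\qquad t=\log\frac{n_1+\tilde n}{n_0}.\tag{1}$$
We treat the *level* $t$ as continuous. It ranges over $I=[-T,0]$, where $T=\log(n_0/n_1)$. Raw training is $t=-T$ and full balancing is $t=0$.

A *problem* is a pair $P=(P_0,P_1)$ of compactly supported laws on some $\mathbb R^p$ with the following properties: $P_1\ll P_0$, the support of $P_0$ lies in no hyperplane, and (1) attains its minimum over affine scores for every $t\in I$. The minimizer $s_t$ is unique by strict convexity.

**Population Evaluation Metrics.** We use the four metrics of MLZ, with fixed evaluation priors $\pi_0,\pi_1>0$. AUROC is the probability that a minority draw outscores an independent majority draw, with ties counted as one half. At a threshold with recall $r$ and false-positive rate $q$, the precision, balanced accuracy and $\mathrm F_1$ score are
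$$\frac{\pi_1r}{\pi_1r+\pi_0q},\qquad \frac{1+r-q}{2},\qquad \frac{2\pi_1r}{\pi_1(1+r)+\pi_0q}.$$
The suprema of the last two over thresholds are $\mathrm{BA}^*$ and $\mathrm F_1^*$. AUPRC is the expected precision at the threshold $s(X)$, $X\sim P_1$. This agrees with the definition of MLZ for continuous scores.

The *augmentation curve* of a metric $\mathsf M$ is $t\mapsto\mathsf M(s_t)$. For AUROC we denote it by $A_P$.

**A Seminorm for Curves.** For a function $A$ on an interval, define
$$\|A\|_*^2=\sup_{t_0<\dots<t_N}\ \sum_{i=1}^N\frac{|A(t_i)-A(t_{i-1})|^2}{\min\{1,\ t_i-t_{i-1}\}}.$$
Let $\mathrm{QV}(A)$ be the same supremum with denominators $1$. By F. Riesz's criterion, the supremum with denominators $t_i-t_{i-1}$ equals $\int A'^2$, read as infinity unless $A$ is absolutely continuous. Those sums increase under refinement, so
$$\max\Big\{\int A'^2,\ \mathrm{QV}(A)\Big\}\le\|A\|_*^2\le\int A'^2+\mathrm{QV}(A).\tag{2}$$

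## 3 Augmentation Curves of Logistic Regression

In this section the loss is logistic. We first bound every curve, then show that the bound is the only constraint, and then turn to tuning.

### 3.1 A Bound on Every Curve

Let $\Lambda_t=\sigma(s_t-t)$ be the fitted probability with the class weight undone. It is the model's estimate of the normalized likelihood ratio of MLZ, and it induces the same ranking as $s_t$.

**Assumption 1 (Bounded Likelihood Ratio and Anti-Concentration).** For constants $B\ge1$, $K>0$ and $\gamma\ge0$:

(a) $P_1\le BP_0$ as measures.

(b) $P_0(\Lambda_t(X)\in J)\le K|J|+\gamma$ for every $t\in I$ and every interval $J$.

These adapt the likelihood-ratio and Lipschitz-distribution conditions in Assumption 6 of MLZ. We impose (b) only on the fitted scores, and we allow an exceptional probability $\gamma$. We undo the class weight because otherwise $K$ would have to grow with the imbalance ratio.

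Put $m(t)=\int_{-\infty}^t\min\{1,Be^\tau\}\,d\tau$ and
$$\mathcal E(t)=3m(t)-2t-2R_1(s_t)-e^{-t}R_0(s_t).$$

**Theorem 1 (Variation of AUROC).** *Under Assumption 1, $\mathcal E$ is nondecreasing and $\mathcal E(0)-\mathcal E(-T)\le7+3\log B$. For all $t<t'$ in $I$,*
$$|A_P(t')-A_P(t)|\le2BK\sqrt{\min\{1,t'-t\}\,\big(\mathcal E(t')-\mathcal E(t)\big)}+2B\gamma.\tag{3}$$

Theorem 1 supplies a diagnostic. If $\mathcal E$ is nearly equal at two fitted levels, then no level between them has a much better AUROC. The theorem also shows that a single bounded budget pays for all movement of the curve, however severe the imbalance.

### 3.2 Every Curve within the Bound Occurs

**Theorem 2 (Realization of AUROC Curves).** *For each $\zeta\in(0,1/2)$ there are $c,K_0>0$, depending only on $\zeta$, with the following property. Let $K\ge K_0$ and $T>0$, and let $A:[-T,0]\to[\zeta,1-\zeta]$ satisfy $\|A\|_*\le cK$. For every $\gamma>0$, some problem satisfies Assumption 1 with constants $(12/\zeta,K,\gamma)$ and has*
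$$\sup_{t\in I}|A_P(t)-A(t)|\le\gamma.$$

The order of $B$ is necessary, because $P_1\le BP_0$ forces AUROC to be at most $1-1/(2B)$.

Call $A$ *$(B,K)$-attainable* if, for every $\gamma>0$, it is uniformly within $\gamma$ of the curve of a problem satisfying Assumption 1 with constants $(B,K,\gamma)$. Put $C_B=2B\sqrt{7+3\log B}$.

**Corollary 1 (Characterization).** *Let $B\ge12/\zeta$, $K\ge K_0$ and $A:I\to[\zeta,1-\zeta]$. Then*
$$\|A\|_*\le cK\ \Longrightarrow\ A\text{ is }(B,K)\text{-attainable}\ \Longrightarrow\ \|A\|_*\le C_BK.$$

**Remark 1 (Limits on General Guarantees).** MLZ attribute the rise and fall of their simulated curves to generator error. Their Remark 2 attributes null findings for logistic regression to its limited flexibility. These may be the right explanations for those experiments, but neither follows from Assumption 1. For a large enough constant $K$, logistic regression with a perfect generator can have AUROC near $0.55$ at both endpoints and near $0.95$ in between. The reverse pattern also occurs.

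### 3.3 Reversals and the Choice of Synthetic Size

A curve has $N$ *swings of size $\delta$* if there are levels $t_0<\dots<t_N$ at which its successive increments alternate in sign and have absolute value at least $\delta$. A level is *$\delta$-optimal* if its AUROC is within $\delta$ of $\sup_IA_P$.

**Corollary 2 (Swings and Tuning).** *Let $B\ge48$, $T\ge1$, $0<\delta\le1/8$ and $0<\gamma\le\delta/(4B)$, and let $K$ exceed an absolute constant. Over the problems satisfying Assumption 1, the following hold with implied constants depending only on $B$.*

*(a) The largest possible number of swings of size $\delta$ is*
$$\Theta\big(\min\{K\sqrt T/\delta,\ K^2/\delta^2\}\big).$$

*(b) The smallest fixed grid that always contains a $\delta$-optimal level has $\Theta(K^2T/\delta^2)$ points.*

*(c) Starting from $I$, bisect each interval $[t,t']$ for as long as*
$$4BK\sqrt{(t'-t)(\mathcal E(t')-\mathcal E(t))}>\delta.$$
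*This procedure fits $O(K\sqrt T/\delta)$ levels, and one of them is $\delta$-optimal.*

The number of swings thus grows like the square root of the logarithm of the imbalance ratio, and eventually stops growing. This is a distribution-free counterpart, under Assumption 1, of the stabilization found by Owen (2007).

## 4 Augmentation Curves under General Losses

We now drop Assumption 1 and allow any admissible loss. Call $\tau\in\mathbb R$ a *symmetry* of $\ell$ if there are $k_0,k_1>0$ such that
$$\ell_y(x+\tau)=k_y\ell_y(x)\qquad\text{for all }x\in\mathbb R,\ y\in\{0,1\}.$$
Let $G_\ell$ be the set of values $\log(k_0/k_1)$ over all symmetries. It is a closed subgroup of $\mathbb R$.

**Example 1 (The Three Kinds of Loss).**

- $G_\ell=\mathbb R$ exactly when $\ell_0$ and $\ell_1$ are both exponential functions.
- $G_\ell=\{0\}$ for the logistic and probit losses.
- $G_\ell=4\pi\mathbb Z$ for $\ell_0(x)=\ell_1(-x)=e^x(4+\sin x)$.

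Let $\mathsf M_0$ be the value of a metric for an uninformative score. It equals $1/2$, $\pi_1$, $1/2$ and $2\pi_1/(1+\pi_1)$ for AUROC, AUPRC, $\mathrm{BA}^*$ and $\mathrm F_1^*$, respectively.

**Theorem 3 (Curves of a General Loss).** *Let $\ell$ be admissible, let $\mathsf M$ be any of the four metrics, and let $A:I\to[\mathsf M_0,1]$ be continuous. Then $A$ is a uniform limit of augmentation curves of $\mathsf M$ if and only if*
$$A(t)=A(t')\qquad\text{whenever }t-t'\in G_\ell.$$
*Moreover, if $t-t'\in G_\ell$, then $s_t-s_{t'}$ is constant in every problem.*

Under an exponential loss, perfect augmentation never changes the ranking, however badly the model is misspecified. Under every other admissible loss, it can take any of the four metrics from nearly uninformative to nearly perfect, or the other way. So misspecification alone does not produce a gain. The loss must also fail to be exponential.

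## 5 Discussion

For logistic regression under Assumption 1, the seminorm $\|\cdot\|_*$ describes the attainable AUROC curves up to constants. A stronger general guarantee must use further properties of the data.

The results have three main limitations. First, they concern population objectives. Using Corollary 2(c) on a sample requires confidence bounds for the risks and for AUROC.

Second, the examples in Theorem 2 use many features and rare points of high leverage. Their linear scores $s_t$ have densities bounded by $K$ with no exceptional set. Their probability scores $\Lambda_t$ need the allowance $\gamma>0$, although it can be arbitrarily small. We have not determined the attainable curves when $\gamma=0$ exactly, or when the dimension is fixed.

Finally, the quantitative characterization covers only AUROC. The other three metrics may require different seminorms.

---

# Supplementary Materials

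Lemmas are stated where they are first used and proved in Section S3.

## S1 Proofs of Theorems

### Proof of Theorem 1

Put $f_t=s_t-t$ and $p_t=\sigma(s_t)$. We use the normalization of noise-contrastive estimation (Gutmann and Hyvärinen, 2012). The function $f_t$ minimizes, over affine $f$,
$$J_t(f)=e^{-t}R_0(t+f)+R_1(t+f)+t=e^{-t}E_0\ell_0(t+f)+E_1[\ell_0(t+f)-f].$$
The first-order conditions are
$$e^{-t}E_0[p_t\phi]=E_1[(1-p_t)\phi]\qquad\text{for all affine }\phi.\tag{S1}$$
Taking $\phi=1$ gives $E_0p_t\le e^t$. For $\tau\ge t$ we have $\sigma(\tau+f_t)\le e^{\tau-t}p_t$, so
$$E_1\sigma(\tau+f_t)\le\min\{1,Be^\tau\}=m'(\tau).\tag{S2}$$
Write $\mathcal E=\mathcal E_1+\mathcal E_2$, where
$$\mathcal E_1(t)=2m(t)-t-R_1(s_t),\qquad\mathcal E_2(t)=m(t)-J_t(f_t).$$
We will twice use the inequality
$$e^{-t}\sigma'(t+x)=\frac{e^x}{(1+e^{t+x})^2}\ge\sigma'(x)\qquad(t\le0).\tag{S3}$$

**Short increments.** The Hessian of (1) is positive definite, so $s_t$ is $C^1$ in $t$. Let $\mu_t=e^{-t}P_0+P_1$ and $w=p_t(1-p_t)$. Differentiating (S1) gives
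$$\int w\,\dot s_t\,\phi\,d\mu_t=E_1[(1-p_t)\phi].$$
For $\phi=\dot s_t$, the right side is $-\frac{d}{dt}R_1(s_t)$. For $\phi=1$, it is $1-E_1p_t$. Also $\int w\,d\mu_t\le\int p_t\,d\mu_t=1$ by (S1). Expanding $\dot f_t^2=(\dot s_t-1)^2$ and using (S2),
$$\int w\,\dot f_t^2\,d\mu_t\le-\frac d{dt}R_1(s_t)-1+2E_1p_t\le\mathcal E_1'(t).$$
Since $\dot\Lambda_t=\sigma'(f_t)\dot f_t$ and $\sigma'\le1$, inequality (S3) yields $E_0\dot\Lambda_t^2\le\mathcal E_1'(t)$. By Cauchy–Schwarz,
$$E_0(\Lambda_{t'}-\Lambda_t)^2\le(t'-t)\big(\mathcal E_1(t')-\mathcal E_1(t)\big).\tag{S4}$$

**Long increments.** Because $\sigma\le\ell_0$,
$$\partial_\tau J_\tau(f)=E_1\sigma(\tau+f)+e^{-\tau}E_0[(\sigma-\ell_0)(\tau+f)]\le E_1\sigma(\tau+f).$$
By (S2), $J_{t'}(f_t)\le J_t(f_t)+m(t')-m(t)$. Hence
$$J_{t'}(f_t)-J_{t'}(f_{t'})\le\mathcal E_2(t')-\mathcal E_2(t).$$
The left side is the Bregman divergence of $J_{t'}$ from its minimizer. Discard the nonnegative minority part and apply (S3) to the majority part. What remains is at least the $P_0$-expectation of the Bregman divergence of $\ell_0$. That divergence is the Kullback–Leibler divergence between Bernoulli laws with means $\Lambda_{t'}$ and $\Lambda_t$. Pinsker's inequality gives
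$$E_0(\Lambda_{t'}-\Lambda_t)^2\le\mathcal E_2(t')-\mathcal E_2(t).\tag{S5}$$

**The total increase.** By (S4) and (S5), both $\mathcal E_1$ and $\mathcal E_2$ are nondecreasing. We have $\mathcal E(0)\le3m(0)=3+3\log B$. For every $t\le0$,
$$-\mathcal E(t)\le2J_t(f_t)\le2J_t(0)\le2+2\log2.$$
So the total increase is at most $7+3\log B$.

**From scores to AUROC.** Let $D=|\Lambda_{t'}-\Lambda_t|$, and draw $X_y\sim P_y$ independently. In the comparison of $\Lambda_t(X_1)$ with $\Lambda_t(X_0)$, first replace $\Lambda_t(X_1)$ by $\Lambda_{t'}(X_1)$. The outcome can change only if $\Lambda_t(X_0)$ lies in the closed interval between these two values. This has probability at most $KE_1D+\gamma\le BKE_0D+\gamma$.

Next replace $\Lambda_t(X_0)$ by $\Lambda_{t'}(X_0)$. In the same way, this changes the outcome with probability at most $B(KE_0D+\gamma)$. Therefore
$$|A_P(t')-A_P(t)|\le2BK(E_0D^2)^{1/2}+2B\gamma.$$
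Combining this with (S4) and (S5) proves (3). ∎

### Proof of Theorem 2

We choose a path of slopes for a planar population and then add rare points that make this path optimal. The next lemma performs the second task. It rationalizes prescribed choices by supporting affine functions, in the spirit of Afriat (1967). Throughout, $\rho=e^t$.

**Lemma S1 (Realizing a Path).** *Let $Q_1\le B'Q_0$ be compactly supported laws on $\mathbb R^2$, with $Q_0$ not supported on a line. Put*
$$\Phi_\rho(\beta,u)=E_{Q_0}\ell_0(\beta+u\cdot Z)+\rho E_{Q_1}\ell_1(\beta+u\cdot Z).$$
*Let $(\beta_\rho,u_\rho)$, $\rho\in[e^{-T},1]$, be a continuous path with $\nabla\Phi_\rho(\beta_\rho,u_\rho)=(0,-g_\rho)$. Suppose continuous functions $c_0,c_1>0$ satisfy*
$$0\le g_\rho\cdot u_a\le c_0(a)+\rho c_1(a)\qquad\text{for all }a,\rho\in[e^{-T},1],\tag{S6}$$
*with equality on the right when $a=\rho$. Then for every $\gamma>0$ there is a problem with $P_1\le2B'P_0$ and the following properties.*

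*(i) In class $y$, the features are $X=U^\top Z+\Xi$. Here $U$ is a fixed matrix, $Z\sim Q_y$, and $\Xi$ is independent of $Z$ with $\Pr(\Xi\ne0)\le\gamma$.*

*(ii) At every level, the fitted intercept $\hat\beta$ and slope $\hat w$ satisfy $|(\hat\beta,U\hat w)-(\beta_\rho,u_\rho)|\le\gamma$.*

The seminorm enters through the second lemma.

**Lemma S2 (A Majorant for Increments).** *There is an absolute constant $C_0$ with the following property. If $z:\mathbb R\to\mathbb R$ has $\|z\|_*\le\epsilon$, then there is $\varphi\ge0$ with $\int\varphi\le C_0\epsilon^2$ such that, for all $t,t'$,*
$$|z(t)-z(t')|^2\le C_0\,\mathcal I(t,t'),\qquad|W_0(t)-W_0(t')|^2\le C_0\epsilon^2\,\mathcal I(t,t').$$
*Here, with $J$ the closed interval between $t$ and $t'$ in either order,*
$$W_0(t)=\int(1-e^{\tau-t})_+\varphi(\tau)\,d\tau,\qquad\mathcal I(t,t')=\int_J\min\{1,|\tau-t|\}\varphi(\tau)\,d\tau.$$

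All constants below depend only on $\zeta$. In particular, none depends on $T$.

**Step 1: The planar population.** Put $\kappa=\zeta/6$, and let $h\in[0,1)$ be a parameter. Let $S$ be uniform on $[0,1]$. Let $Y'=1$ under $Q_1$, and let $Y'$ be Bernoulli$(\kappa)$ under $Q_0$. With all choices independent, set
$$Z=\begin{cases}\big((2Y'-1)(2+S),\ 0\big)&\text{with probability }\kappa,\\ (hS,\ Y')&\text{with probability }1-\kappa.\end{cases}$$
Then $Q_1\le Q_0/\kappa$. Even for $h=0$, the law $Q_0$ is not supported on a line.

Let $\Psi(v)=\Pr(S+v>S')$, where $S'$ is an independent copy of $S$. For $h,r>0$ and $|v|\le1$, the slope $r(1,hv)$ has AUROC
$$\mathsf a(v)=\frac\kappa2+(1-\kappa)\big[1-(1-\kappa)^2(1-\Psi(v))\big].$$
Indeed, a pair with different values of $Y'$ is ordered according to $Y'$ unless both points come from the second branch.

We have $|\mathsf a-\Psi|\le3\kappa=\zeta/2$ and $\mathsf a'(v)=(1-\kappa)^3(1-|v|)$. So $\mathsf a^{-1}$ is defined and Lipschitz on $[\zeta,1-\zeta]$, with some constant $L$. Set $z(t)=h\,\mathsf a^{-1}(A(t))$ on $I$, and extend $z$ continuously by constants. The extension does not increase the seminorm. Thus
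$$|z|\le h,\qquad\|z\|_*\le Lh\|A\|_*,\tag{S7}$$
and every positive multiple of $(1,z(t))$ has AUROC $A(t)$ under $Q$.

**Step 2: The profile risk.** Writing $f=b+u\cdot Z$, define
$$F(\rho,u)=\min_b\Big\{\rho^{-1}E_{Q_0}\log(1+\rho e^f)+E_{Q_1}[\log(1+\rho e^f)-f]\Big\}.$$
The expression in braces equals $\rho^{-1}\Phi_\rho(b+\log\rho,u)+\log\rho$. It extends smoothly to $\rho=0$, where it becomes $E_{Q_0}e^f-E_{Q_1}f$. For $\rho\in[0,1]$, it is coercive in $b$ and has a positive definite Hessian in $(b,u)$.

Hence the minimizing $b$ and the function $F$ are smooth in $(\rho,u,h)$, including at $\rho=0$, and $\nabla^2F$ is positive definite. Gradients of $F$ are taken in $u$, and we suppress $h$ from the notation.

At $u=0$ the minimizing $b$ is $0$, and
$$-\partial_{u_1}F(\rho,0)=\frac{E_{Q_1}Z_1-E_{Q_0}Z_1}{1+\rho}=\frac{5\kappa(1-\kappa)}{1+\rho}.$$
For $u_*=(r_0,0)$, define
$$\Gamma(\rho,u)=F(\rho,u)-u\cdot\nabla F(\rho,u),\qquad\psi(\rho;u)=\rho\,[\Gamma(\rho,u_*)-F(\rho,u)].$$
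As $r_0\downarrow0$, the function $\psi(\rho;u_*)/r_0=-\rho\,\partial_{u_1}F(\rho,u_*)$ converges in $C^2[0,1]$ to $5\kappa(1-\kappa)\rho/(1+\rho)$. This limit has positive first derivative and negative second derivative.

Fix a sufficiently small $r_0>0$. By compactness there are $c_*>0$ and $\epsilon_0\in(0,r_0/2)$ such that
$$\partial_\rho\psi(\rho;u)\ge2c_*,\qquad\partial^2_\rho\psi(\rho;u)\le-2c_*,\qquad-\nabla F(\rho,u')\cdot u\ge0\tag{S8}$$
whenever $\rho\in[0,1]$ and $h,|u-u_*|,|u'-u_*|\le\epsilon_0$.

**Step 3: The length of the slope.** For $r>0$,
$$\partial_r\Gamma(\rho,r(1,z))=-r\,(1,z)\nabla^2F\,(1,z)^\top<0.$$
Apply the implicit function theorem on the compact interval $\rho\in[0,1]$. There is $\epsilon_1\in(0,\epsilon_0]$ such that, for $h,|z|,|W|\le\epsilon_1$, the equation
$$\Gamma(\rho,r(1,z))=\Gamma(\rho,u_*)-W\tag{S9}$$
has a smooth solution $r=r(\rho,z,W,h)$ with $|r(1,z)-u_*|\le\epsilon_0$. This solution equals $r_0$ when $z=W=0$. Hence $|\partial_\rho r|\le C(|z|+|W|)$.

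Now let $z(t)$ and $W(t)$ be continuous and bounded in absolute value by some $\epsilon\le\epsilon_1$. Let $u_\rho$ be the slope $r(1,z(t))$ given by (S9) at $t=\log\rho$. Write $\Delta z$ and $\Delta W$ for the increments between $\log a$ and $\log\rho$. Then
$$|u_a-u_\rho|\le C\big(\epsilon|\rho-a|+|\Delta z|+|\Delta W|\big).$$
So the Bregman divergence
$$D(a,\rho)=F(\rho,u_a)-F(\rho,u_\rho)-\nabla F(\rho,u_\rho)\cdot(u_a-u_\rho)$$
satisfies
$$D(a,\rho)\le C_1\big(\epsilon^2(\rho-a)^2+|\Delta z|^2+|\Delta W|^2\big),\tag{S10}$$
where $C_1$ does not depend on $\epsilon$.

Put $\lambda=4C_0C_1$, and fix $\epsilon\le\epsilon_1$ so small that
$$\lambda\epsilon\le1,\qquad C_1\epsilon^2\le c_*,\qquad\lambda C_0\epsilon^2\le\min\{\epsilon,c_*\}.$$
Assume for now that $0<h\le\epsilon$ and $\|z\|_*\le\epsilon$. Apply Lemma S2 and take $W=\lambda W_0$, so that $0\le W\le\epsilon$. Then (S10) gives
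$$\rho D(a,\rho)\le c_*(\rho-a)^2+\frac{\lambda\rho}2\,\mathcal I(\log\rho,\log a).\tag{S11}$$

**Step 4: The supporting lines.** Let $\beta_\rho$ minimize $\Phi_\rho(\cdot,u_\rho)$. Then $g_\rho=-\rho\nabla F(\rho,u_\rho)$, and the left inequality of (S6) follows from (S8). Put
$$\chi(\rho)=\rho W(\log\rho)=\lambda\int(\rho-e^\tau)_+\varphi(\tau)\,d\tau.$$
This function is convex and $C^1$, with $\chi(0)=0$ and $0\le\chi'\le c_*$. By the definitions of $\Gamma$ and $D$, and by (S9),
$$g_\rho\cdot u_a=\rho\,[\Gamma(\rho,u_\rho)-F(\rho,u_a)+D(a,\rho)]=\psi(\rho;u_a)-\chi(\rho)+\rho D(a,\rho).\tag{S12}$$

Define $c_0(a)+\rho c_1(a)$ to be the tangent at $\rho=a$ to the function $\psi(\cdot\,;u_a)-\chi$. On $[0,1]$, this function is strictly concave, vanishes at $0$, and has derivative at least $c_*$. So $c_0(a)$ and $c_1(a)$ are positive. They are also continuous in $a$.

Let $J$ be the interval between $\log a$ and $\log\rho$. At $\rho$, the tangent exceeds the function by at least
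$$c_*(\rho-a)^2+\lambda\int_J|\rho-e^\tau|\varphi(\tau)\,d\tau\ \ge\ c_*(\rho-a)^2+\frac{\lambda\rho}2\,\mathcal I(\log\rho,\log a).$$
Here we used $|1-e^x|\ge\frac12\min\{1,|x|\}$. Together with (S11) and (S12), this proves the right inequality of (S6). Equality holds at $a=\rho$.

**Step 5: Conclusion.** Apply Lemma S1 with a small tolerance $\gamma'\le\gamma$. The resulting problem has $P_1\le(12/\zeta)P_0$.

Under $Q$, AUROC is continuous in the slope on $\{u_1>0\}$, because there are no ties. The events $\Xi\ne0$ change AUROC by at most $2\gamma'$. So $\sup_I|A_P-A|\le\gamma$ if $\gamma'$ is small enough.

On $\{\Xi=0\}$ we have $s_t-t=(\hat\beta-t)+U\hat w\cdot Z$. By Step 2, this is bounded by a constant independent of $T$. The coefficient of $Z_1$ is at least $r_0/3$. Given $Y'$ and the branch, $Z_2$ is constant and $Z_1$ has density at most $1/h$. Hence
$$P_0(\Lambda_t\in J)\le C_2|J|/h+\gamma$$
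for a constant $C_2\ge3/r_0$. Conditioning also on $\Xi$ shows that $s_t$ has density at most $C_2/h$, as stated in Section 5.

Finally, take $h=C_2/K$, $K_0=C_2/\epsilon$ and $c=\epsilon/(LC_2)$. By (S7), the two conditions assumed in Step 3 hold. ∎

### Proof of Theorem 3

The ratio $\ell_0'/|\ell_1'|$ increases strictly from $0$ to $\infty$. So the equation $\ell_0'(b)+e^t\ell_1'(b)=0$ defines an increasing homeomorphism $t\mapsto b(t)$ of $\mathbb R$. The value $b(t)$ is the best constant score at level $t$.

**Necessity.** Let $\tau$ be a symmetry, and put $g=\log(k_0/k_1)$. For every score $s$,
$$R_0(s+\tau)+e^{t+g}R_1(s+\tau)=k_0\,[R_0(s)+e^tR_1(s)].$$
Thus $s_{t+g}=s_t+\tau$, and all four metrics agree at the two levels. This property passes to uniform limits.

The same identity gives $b(t+g)=b(t)+\tau$. Since $b$ is injective,
$$t'-t\in G_\ell\iff b(t')-b(t)\text{ is a symmetry}.\tag{S13}$$

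**Sufficiency.** A *seed* is a function of the form
$$V(b)=\operatorname*{arg\,min}_v\ \{\ell_y(b+v)+c\,\ell_y(b-qv)\},\qquad y\in\{0,1\},\quad q,c>0.$$
The objective is strictly convex and coercive, so $V$ is well defined and continuous. Let $V_1$ be the seed with $(y,q,c)=(0,1,2)$. Its objective has negative derivative at $v=0$, so $V_1>0$.

**Lemma S3 (Separation).** *If $b'-b$ is not a symmetry, then $V(b)/V_1(b)\ne V(b')/V_1(b')$ for some seed $V$.*

A *circuit* is a map $\mathcal C(v)=o(v,w)$ on $\mathbb R^k$, where
$$w_j=\big(a_j(v,w_1,\dots,w_{j-1})\big)_+,\qquad j=1,\dots,d,$$
and $o,a_1,\dots,a_d$ are linear forms. Let $\mathcal L$ consist of the functions
$$\xi(t)=\frac{\mathcal C\big(V_1(b(t)),\dots,V_k(b(t))\big)}{V_1(b(t))},\qquad t\in I,$$
over all circuits and all finite lists of seeds beginning with $V_1$. For $x\in\mathbb R$, let $\mathsf U_x$ be the pair of score laws that is uniform on $[0,1]$ in class $0$ and uniform on $[x,1+x]$ in class $1$.

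**Lemma S4 (Realizing a Circuit).** *For every $\xi\in\mathcal L$ and $\gamma>0$, there is a problem with the following property. At each $t\in I$, some increasing affine function of $s_t$ has class-wise laws within total variation $\gamma$ of $\mathsf U_{\xi(t)}$.*

**Lemma S5 (Stability of the Metrics).** *If two pairs of score laws are class-wise within total variation $\gamma<1$, then each of the four metrics differs between them by at most $4\sqrt\gamma/\pi_1$.*

For $x\in[0,1]$, the AUROC and AUPRC of $\mathsf U_x$ are
$$1-\frac{(1-x)^2}2\qquad\text{and}\qquad\int_0^1\frac{\pi_1r\,dr}{\pi_1r+\pi_0(r-x)_+}.$$
Its $\mathrm{BA}^*$ and $\mathrm F_1^*$ are
$$\frac{1+x}2\qquad\text{and}\qquad\max\Big\{\frac{2x}{1+x},\ \frac{2\pi_1}{2\pi_1+\pi_0(1-x)}\Big\}.$$
Each is a continuous increasing bijection from $[0,1]$ to $[\mathsf M_0,1]$. So $A(t)=\mathsf M(\mathsf U_{x(t)})$ for a continuous function $x$, and $x(t)=x(t')$ whenever $t-t'\in G_\ell$.

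The set $\mathcal L$ is a vector space that contains the constants and is closed under maxima and minima. By Lemma S3 and (S13), it separates $t$ from $t'$ whenever $t-t'\notin G_\ell$. Hence, for any two points of $I$, some member of $\mathcal L$ agrees with $x$ at both.

The Kakutani–Stone theorem states that a sublattice of $C(I)$ uniformly approximates every continuous function that it can match at every pair of points. Choose $\xi\in\mathcal L$ with $\sup_I|\xi-x|\le\gamma$. Then $\mathsf U_{\xi(t)}$ is within total variation $\gamma$ of $\mathsf U_{x(t)}$. Lemmas S4 and S5 give a curve within $4\sqrt{2\gamma}/\pi_1$ of $A$. Letting $\gamma\downarrow0$ completes the proof. ∎

## S2 Proofs of Examples and Corollaries

### Proof of Example 1

The symmetries form a closed subgroup of $\mathbb R$, and $\log(k_0/k_1)$ is additive on it. So $G_\ell$ is a subgroup, and it is closed by (S13).

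By (S13), $G_\ell=\mathbb R$ exactly when every $\tau$ is a symmetry. This says that $\ell_y(x+\tau)\ell_y(0)=\ell_y(x)\ell_y(\tau)$ for all $x,\tau$. The positive continuous solutions are the exponential functions.

A symmetry $\tau>0$ has $k_0>1$, so it forces $\ell_0$ to grow exponentially. The logistic loss grows linearly and the probit loss grows quadratically. Neither has a nonzero symmetry.

For the last loss, $\ell_0''(x)=e^x(4+2\cos x)>0$, so the loss is admissible. Suppose $4+\sin(x+\tau)$ is a constant multiple of $4+\sin x$. Averaging over a period shows that the multiple is $1$, so $\tau\in2\pi\mathbb Z$. Each such $\tau$ is a symmetry with $k_0/k_1=e^{2\tau}$. ∎

### Proof of Corollary 1

The first implication is Theorem 2. For the second, fix a partition and apply (3) to a problem with tolerance $\gamma$. Summing the increments of $\mathcal E$ gives
$$\sum_i\frac{\big(|A(t_i)-A(t_{i-1})|-(2B+2)\gamma\big)_+^2}{\min\{1,t_i-t_{i-1}\}}\le C_B^2K^2.$$
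Let $\gamma\downarrow0$, and then take the supremum over partitions. ∎

### Proof of Corollary 2

The last term of (3) is at most $\delta/2$. For the lower bounds we use Theorem 2 with $\zeta=1/4$.

**(a)** Let the $i$th of $N$ swings have length $d_i$ and $\mathcal E$-increment $\eta_i$. By (3),
$$\min\{1,d_i\}\,\eta_i\ge\frac{\delta^2}{16B^2K^2}.$$
Summing the $\eta_i$ gives $N=O(K^2/\delta^2)$. Summing $\sqrt{d_i\eta_i}$ and using Cauchy–Schwarz gives $N=O(K\sqrt T/\delta)$.

Conversely, let $A$ alternate between $1/2$ and $1/2+2\delta$ along $N$ linear pieces of equal length. Quadratic variation is at most oscillation times total variation, so (2) gives
$$\|A\|_*^2\le4\delta^2(N^2/T+N).$$
This is at most $c^2K^2$ for some $N$ of the stated order. The curve supplied by Theorem 2 has $N$ swings of size $\delta$.

**(b)** By (3), a grid of mesh $\delta^2/(4C_B^2K^2)$ suffices.

Conversely, a grid of $N$ points misses an open subinterval of $I$ of length $d=\min\{1,T/(N+1)\}$. Let $A$ equal $1/2$ plus a symmetric tent of height $2\delta$ on this subinterval. Projecting a partition onto the closure of the subinterval preserves the increments and shortens the gaps. Hence $\|A\|_*^2\le\int A'^2=16\delta^2/d$.

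For large $K$, this is at most $c^2K^2$ whenever $N+1\le c^2K^2T/(16\delta^2)$. Theorem 2 then gives a problem for which no grid point is $\delta$-optimal.

**(c)** We use the counting argument for adaptive partitions of Birman and Solomjak (1967). Put $H=4C_B^2K^2T/\delta^2$. An interval split at depth $j$ has $\mathcal E$-increment greater than $2^j\delta^2/(16B^2K^2T)$. So at most $\min\{2^j,H2^{-j}\}$ intervals are split at that depth.

The procedure therefore stops after $O(\sqrt H)$ splits. By (3) and the monotonicity of $\mathcal E$, the AUROC at every level is within $\delta$ of its value at an endpoint of the final interval containing that level. ∎

## S3 Proofs of Lemmas

### Proof of Lemma S1

Take a grid $a_1,\dots,a_N$ in $[e^{-T},1]$. Let $U$ be the $2\times N$ matrix with columns $u_{a_i}$, and let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^N$. For $M\ge4N$, define $\Xi$ as follows.

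- In both classes, $\Xi=-Mc_1(a_i)\mathbf e_i$ with probability $1/M$, for each $i$.
- In class $0$, also $\Xi=Mc_0(a_i)\mathbf e_i$ with probability $1/M$, for each $i$.
- Otherwise $\Xi=0$.

The law of $\Xi$ in class $1$ is at most twice its law in class $0$, so $P_1\le2B'P_0$. The support of $P_0$ lies in no hyperplane. Property (i) holds for large $M$.

We have $0\le\ell_0(x)-x_+\le\log2$. So, as $M\to\infty$, objective (1) converges uniformly on compact sets of $(\rho,\beta,w)$ to
$$\bar\Phi_\rho(\beta,w)=\Phi_\rho(\beta,Uw)+\sum_i\Big[\big(c_0(a_i)+\rho c_1(a_i)\big)(w_i)_++c_1(a_i)(w_i)_-\Big].$$
This limit is coercive in $(\beta,w)$, uniformly in $\rho$. By convexity, for large $M$ the minimizers of (1) exist and lie in a fixed ball. They minimize $\bar\Phi_\rho$ up to an error that tends to zero uniformly in $\rho$.

Put $\Theta_\rho(\beta,u)=\Phi_\rho(\beta,u)+g_\rho\cdot u$. This function is strictly convex and is minimized at $(\beta_\rho,u_\rho)$. By (S6),
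$$\bar\Phi_\rho(\beta,w)\ge\Theta_\rho(\beta,Uw).$$
Let $a_i$ be the grid point nearest to $\rho$. By uniform continuity and the equality case of (S6), $\bar\Phi_\rho(\beta_{a_i},\mathbf e_i)-\min\Theta_\rho$ tends to zero with the mesh, uniformly in $\rho$.

Choose first a fine grid and then a large $M$. This makes $\Theta_\rho(\hat\beta,U\hat w)-\min\Theta_\rho$ uniformly as small as we wish. By strict convexity and compactness of $[e^{-T},1]$, this excess has a uniform positive lower bound at distance at least $\gamma$ from $(\beta_\rho,u_\rho)$. Property (ii) follows. ∎

### Proof of Lemma S2

Let $\omega(t)$ be the squared seminorm of $z$ on $(-\infty,t]$. Appending points to a partition shows that $\omega(t')-\omega(t)\ge|z(t')-z(t)|^2$ for $t<t'$. So the Stieltjes measure $\mu$ of $\omega$ has mass at most $\epsilon^2$, and
$$\mu(J)\ge|z(t)-z(t')|^2.$$

By (2), $\int z'^2\le\epsilon^2$. Let $\mathcal Mz'(\tau)$ be the supremum of the averages of $|z'|$ over intervals containing $\tau$. The Hardy–Littlewood theorem states that $\|\mathcal Mg\|_2\le C\|g\|_2$ for an absolute constant $C$. Define
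$$\varphi_1=(\mathcal Mz')^2,\qquad\nu=\mu+\varphi_1\,d\tau,\qquad\varphi_2(\tau)=\int e^{-|\tau-x|/2}\,\nu(dx),\qquad\varphi=\varphi_1+\varphi_2.$$
Both $\int\varphi$ and $\sup\varphi_2$ are $O(\epsilon^2)$. Also $\varphi_2(\tau)\le e^{|\tau-\tau'|/2}\varphi_2(\tau')$ for all $\tau,\tau'$.

Apply the last inequality on the part of $J$ within distance $1$ of $t$. On the rest of $J$, the weight in $\mathcal I$ equals $1$. This gives
$$\mathcal I(t,t')\ge\frac14\min\{1,|J|\}\int_J\varphi_2.\tag{S14}$$

If $0<|J|\le1$, then $\varphi_1\ge|z(t)-z(t')|^2/|J|^2$ on $J$, so $\mathcal I(t,t')\ge\frac12|z(t)-z(t')|^2$. If $|J|>1$, then $\int_J\varphi_2\ge e^{-1/2}\mu(J)$, and (S14) gives the bound for $z$.

For $W_0$, we have
$$0\le W_0'(t)=\int_{-\infty}^te^{\tau-t}(\varphi_1+\varphi_2)\,d\tau\le\varphi_2(t)+2\varphi_2(t).$$
Therefore
$$|W_0(t)-W_0(t')|^2\le9\Big(\int_J\varphi_2\Big)^2\le C\epsilon^2\min\{1,|J|\}\int_J\varphi_2.$$
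Now (S14) completes the proof. ∎

### Proof of Lemma S3

Suppose $V(b')=\lambda V(b)$ for all seeds, where $\lambda=V_1(b')/V_1(b)>0$. Fix $y$, $x\in\mathbb R$ and $q>0$. The choice
$$c=\frac{\ell_y'(b+x)}{q\,\ell_y'(b-qx)}>0$$
gives $V(b)=x$, and hence $V(b')=\lambda x$. The two first-order conditions imply
$$\frac{\ell_y'(b+x)}{\ell_y'(b-qx)}=\frac{\ell_y'(b'+\lambda x)}{\ell_y'(b'-q\lambda x)}.$$
Letting $q\downarrow0$ gives $\ell_y'(b'+\lambda x)=k_y\ell_y'(b+x)$ for all $x$, where $k_y=\ell_y'(b')/\ell_y'(b)$.

If $\lambda\ne1$, the two arguments coincide at some $x$, so $k_y=1$. Injectivity of $\ell_y'$ then forces $b'+\lambda x=b+x$ for all $x$, a contradiction. Hence $\lambda=1$. Integrating from the end of the line at which $\ell_y$ vanishes shows that $b'-b$ is a symmetry. ∎

### Proof of Lemma S4

We use one feature for each seed and one for each gate $w_j$. The parameters are $(\beta,v,w)$, and we identify a feature vector with the linear form in $(v,w)$ that it defines. Geometrically decreasing masses make the fit evaluate the gates in order. The same device appears in lexicographic linear programming; see Sugishita and Carvalho (2025).

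**A box of parameters.** Fix a small $\kappa\in(0,1)$. Choose $\kappa'\in(0,1)$ so that $|V_i(\beta)-V_i(b(t))|<\kappa$ for all $i$ whenever $t\in I$ and $|\beta-b(t)|\le\kappa'$.

Let $H_0$ bound the exact gate values for all inputs with $|v_i-V_i(b(t))|\le\kappa$, $t\in I$. Since $\ell_0'(-\infty)=0$, we can choose $H\ge H_0+2$ such that $2\ell_0'(\beta-H)<\ell_0'(\beta-1)$ for all the above $\beta$.

For $M>0$, make the triangular change of coordinates $z_j=M(w_j-(a_j)_+)$. Consider the box
$$|\beta-b(t)|\le\kappa',\qquad|v_i-V_i(b(t))|\le\kappa,\qquad|z_j|\le H.$$
By induction on $j$, each $w_j$ on this box is within $O(1/M)$ of its exact value at the input $v$. Fix $M$ so that these errors, and the error in $o$, are at most $\kappa$. In particular, $-1\le w_j\le H_0+1$.

**The problem.** Let $\omega>0$ be small, and put $\eta=\omega^{d+2}$. Assign mass as follows.

- For seed $i$ with parameters $(y_i,q_i,c_i)$, give class $y_i$ mass $\omega$ at $v_i$ and mass $c_i\omega$ at $-q_iv_i$.
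- For gate $j$, give class $0$ mass $\omega^{j+1}$ at $w_j$, and mass $\omega^{j+1}/M$ at each of $-Mw_j$ and $M(a_j-w_j)$.
- Give class $0$ mass $\eta$ distributed as $P_1$.
- Place the remaining mass $1-O(\omega)$ of class $y$ at $\eta(Sv_1+y\,o)$, with $S$ uniform on $[0,1]$.

Then $P_1\ll P_0$. The support of $P_0$ contains two distinct points on every coordinate axis, so it lies in no hyperplane.

**The minimizer lies in the box.** As $\omega\to0$, uniformly on the box and in $t\in I$, the partial derivatives of (1) in the original coordinates are
$$\partial_\beta=\ell_0'(\beta)+e^t\ell_1'(\beta)+O(\omega),$$
$$\partial_{v_i}=\omega e^{ty_i}\big[\ell_{y_i}'(\beta+v_i)-c_iq_i\ell_{y_i}'(\beta-q_iv_i)+O(\omega)\big],$$
$$\partial_{w_j}=\omega^{j+1}\big[\ell_0'(\beta+w_j)-\ell_0'(\beta-Mw_j)-\ell_0'(\beta+M(a_j-w_j))+O(\omega)\big].$$
The leading terms of the first two are positive on the upper faces for $\beta$ and $v_i$, respectively, and negative on the lower faces.

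For the third, note that $\max\{-Mw_j,\ M(a_j-w_j)\}=-z_j$. On the face $z_j=H$, its leading term is at least
$$\ell_0'(\beta-1)-2\ell_0'(\beta-H)>0.$$
On the face $z_j=-H$, it is at most
$$\ell_0'(\beta+H_0+1)-\ell_0'(\beta+H)<0.$$
By compactness, the full derivatives have these signs for small $\omega$.

The Poincaré–Miranda theorem states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if each component has opposite signs on the corresponding pair of faces. So the gradient vanishes somewhere in the box. By strict convexity, that point is the minimizer.

At the minimizer, $v_1>0$ and $|o/v_1-\xi(t)|=O(\kappa)$. Outside a set of probability $O(\omega)$ in class $y$,
$$\frac{s_t-\beta}{\eta v_1}=S+y\,\frac{o}{v_1}.$$
Taking $\kappa$ and then $\omega$ small proves the lemma. ∎

### Proof of Lemma S5

AUROC changes by at most $2\gamma$. At every threshold, recall and false-positive rate each change by at most $\gamma$. So $\mathrm{BA}^*$ changes by at most $\gamma$. Both partial derivatives of the $\mathrm F_1$ formula are bounded in absolute value by $2/\pi_1$, so $\mathrm F_1^*$ changes by at most $4\gamma/\pi_1$.

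For AUPRC, we use the inequality
$$\Big|\frac a{a+b}-\frac{a'}{a'+b'}\Big|\le\frac{\max\{|a-a'|,|b-b'|\}}{a+b}$$
for nonnegative numbers with positive denominators. It shows that precision changes by at most $\sqrt\gamma/\pi_1$ at thresholds where the first pair has recall at least $\sqrt\gamma$. The remaining thresholds have probability at most $\sqrt\gamma$ under the first minority law. Changing the law of the threshold costs at most $\gamma$. The total is at most $3\sqrt\gamma/\pi_1$. ∎
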